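# Random forests for time-dependent processes: consistency without mixing and the exact number of leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goehry proved that Breiman's random forest is consistent for additive regression with β-mixing observations, if the number of leaves is reduced according to the mixing rate. We show that neither this reduction nor mixing is needed. The forest is consistent whenever the number of leaves diverges and is negligible compared with the subsample size, for every ergodic process whose law given the remote past is asymptotically non-singular. This covers all β-mixing processes and the usual long-memory models. Convergence holds in probability under a second moment, and in $L^2$ under conditions weaker than Goehry's. We also treat strongly mixing processes with arbitrary mixing rate. For bounded responses and trees grown on the whole sample, our conditions on the number of leaves are necessary and sufficient.

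**Mathematics Subject Classification.** 62M10, 62G08.

*Keywords and phrases:* Random forests, ergodic processes, long memory, strong mixing.

## 1. Introduction

Breiman's random forests [2] are routinely applied to time series, although most of their theory concerns independent data. Consider a stationary sequence $W_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $t\in\mathbb Z$, with
$$Y_t=f(X_t)+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0 .$$
The random forest-random input (RF-RI) estimates $f$ from $W_1,\dots,W_n$ by averaging CART trees. Each tree has at most $\tau_n$ leaves and is grown on $\alpha_n$ sampled observations.

For i.i.d. data, Scornet, Biau and Vert [19] proved consistency when $\tau_n\to\infty$ and $\tau_n(\log\alpha_n)^9/\alpha_n\to0$. They assume a continuous additive $f$, uniform covariates and Gaussian errors. Klusowski and Tian [10] allow arbitrary covariate laws, measurable components and growing dimension, still with logarithmic factors in the condition on the tree size. Chetverikov, Shaikh and Wilhelm [3] show that bootstrap forests with one covariate and fixed node size are inconsistent.

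The closest work to ours is Goehry's Theorem 4.1 in [6]. It keeps the model of [19], with independent errors, and assumes that $(W_t)$ is β-mixing. It gives $L^2$ consistency if, for some block lengths $q_n$,
$$\frac{\tau_n(\log\alpha_n)^9q_n}{\alpha_n}\to0\qquad\text{and}\qquad\frac{(\log\alpha_n)^4\beta_{q_n}\alpha_n}{q_n}\to0. \tag{1.1}$$
(The condition $\tau_n\to\infty$ is implicit there.) From this, [6] concludes that longer dependence calls for shallower trees. Saha, Basu and Datta [18] treat β-mixing errors with i.i.d. covariates. Davis and Nielsen [4] and Shiraishi, Nakamura and Shibuki [20] treat geometrically mixing autoregressions, for forests with constrained splits.

We replace (1.1) by $\tau_n/\alpha_n\to0$, and β-mixing by a much weaker hypothesis. We also drop the assumptions of uniform covariates, continuous components and independent Gaussian errors. For bounded responses and trees grown on the whole sample, the outcome is the following.

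| Class of stationary processes | The RF-RI is consistent on the whole class if and only if |
|---|---|
| i.i.d., or β-mixing, or ergodic and asymptotically non-singular | $\tau_n\to\infty$ and $\tau_n/n\to0$ |
| strongly mixing | $\tau_n\to\infty$ and $\limsup\log\tau_n/\log n<1$ |
| ergodic | never |

Several ideas come from earlier work. The training error bound is that of [10]. Centring at conditional laws given the past, and then applying the ergodic theorem to these laws, is a device of Györfi and Delecroix for kernel and histogram estimates (see [7]). Uniform laws without a β-mixing rate were proved for fixed classes in [15], and subexponential families of partitions were studied in [13]. Negative results under ergodicity alone appear in [8, 14].

Section 2 describes the algorithm and Section 3 the dependence conditions. Section 4 states the consistency results and Section 5 their optimality. All proofs are in the appendices.

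## 2. Model

The parameters are integers $1\le\tau_n\le\alpha_n\le n$ and $1\le m_{try}\le p$, with $p$ fixed. Suppose that the cut $\{x^{(j)}<z\}$ sends a proportion $\varpi$ of the sampled points of a cell $A$ to its left child $A_L$, and the others to $A_R$. The CART criterion is the resulting decrease in empirical variance,
$$\mathcal L_A(j,z)=\varpi(1-\varpi)(\bar Y_{A_L}-\bar Y_{A_R})^2 ,$$
taken to be zero if $\varpi\in\{0,1\}$.

**Algorithm 1: one tree of the RF-RI.**

1. Draw $\alpha_n$ observations uniformly without replacement.
2. Proceed level by level, from left to right. In each cell containing two distinct covariate vectors, draw $m_{try}$ coordinates uniformly. Among the cuts along them that leave both children non-empty, make one that maximises $\mathcal L_A$.
3. Stop when there are $\tau_n$ leaves or no cell can be cut. Predict by the mean response in each leaf.

This is Algorithm 1 of [6], with the usual conventions. Cuts lie midway between consecutive values and ties are broken by a fixed rule. The coordinates are drawn again if none of them separates the points. Section 4 also holds for sampling with replacement.

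We write $T_n$ for the tree predictor. Its randomisation $\Theta$ is independent of $(W_t)_{t\in\mathbb Z}$. The forest $\hat f_n$ is the average of $M_n\in\{1,2,\dots,\infty\}$ independently randomised trees, where $M_n=\infty$ means $\hat f_n=\mathbb E_\Theta T_n$. All results hold for every $m_{try}$ and every sequence $M_n$.

## 3. Statistical framework

The process $(W_t)$ is strictly stationary, $P$ is the law of $W_0$, and $\mathcal F_t=\sigma(W_s,s\le t)$. The test pair $(X,Y)\sim P$ is independent of everything else. We put $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$.

**Definition 3.1.** With $B$ ranging over $\sigma(W_s,s\ge m)$, let
$$\beta_m=\mathbb E\sup_B|\mathbb P(B\mid\mathcal F_0)-\mathbb P(B)|,\qquad \mathfrak a_m=\sup_{A\in\mathcal F_0,\,B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
The process is *β-mixing* if $\beta_m\to0$, and *strongly mixing* if $\mathfrak a_m\to0$.

The first property implies the second. The second implies ergodicity, that is, triviality of the shift-invariant events [1].

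**Definition 3.2.** Let $Q_{t,q}$ be the conditional law of $W_t$ given $\mathcal F_{t-q}$. Let $\zeta_q$ be the expected mass of the part of $Q_{0,q}$ that is singular with respect to $P$. The process is *asymptotically non-singular* if $\inf_{q\ge1}\zeta_q=0$.

This does not ask that the past be forgotten. We also set
$$\bar Q_{n,q}=\frac1n\sum_{t=1}^nQ_{t,q},\qquad\gamma_n(q)=\mathbb E\|\bar Q_{n,q}-P\|.$$

**Proposition 3.3.** *We have $\zeta_q\le\gamma_n(q)\le\beta_q$. If the process is ergodic, then $\gamma_n(q)\to\zeta_q$ as $n\to\infty$. If $Q_{0,q}$ is almost surely absolutely continuous with respect to a fixed σ-finite measure, then $\zeta_q=0$.*

Hence the following processes are ergodic and asymptotically non-singular:

- every β-mixing process;
- every ergodic process with countably many values;
- every ergodic autoregression, $X_t=(Y_{t-1},\dots,Y_{t-p})$, in which $Y_t$ has a Lebesgue density given its past (take $q=p+1$);
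- the processes of the next example.

**Example 3.4 (long memory).** Let $(Z_t)$ be a centred stationary Gaussian process in $\mathbb R^p$. Suppose that its one-step prediction error has an invertible covariance and that $\operatorname{Cov}(Z_0,Z_k)=O(k^{-b})$ for some $b>0$. Let $X_t$ be a one-to-one Borel function of $Z_t$, and let the errors be i.i.d. and independent of $(Z_t)$. Then $\gamma_n(1)=O(n^{-c})$ for some $c>0$. This includes fractional Gaussian noise and Gaussian fractional ARIMA covariates. Such processes need not be strongly mixing [16].

## 4. Results for the RF-RI

We use the following hypotheses.

- **H1a:** the process is ergodic and asymptotically non-singular.
- **H1b:** the process is strongly mixing, and $\tau_n\le n^{1-\eta}$ for some $\eta\in(0,1)$ and all large $n$.
- **H2:** $\mathbb EY^2<\infty$ and $f(x)=\sum_{j=1}^pf_j(x^{(j)})$, with $\mathbb Ef_j(X^{(j)})^2<\infty$ for each $j$.
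- **H3:** $\tau_n\to\infty$ and $\tau_n/\alpha_n\to0$.

**Theorem 4.1.** *Assume **H2**, **H3**, and either **H1a** or **H1b**. Then $\hat f_n(X)-f(X)\to0$ in probability. If $Y$ is bounded, then*
$$\mathbb E\big[\hat f_n(X)-f(X)\big]^2\longrightarrow0. \tag{4.1}$$

For unbounded $Y$, (4.1) requires some link between the tails and the dependence, as Proposition 5.2 will show. A weak link is enough. We call $Y$ *sub-Gaussian* if $\mathbb Ee^{cY^2}<\infty$ for some $c>0$.

**Theorem 4.2.** *Assume **H1a**, **H2** and **H3**. Then (4.1) holds in each of the following cases.*

1. *$Y$ is sub-Gaussian and $\sum_m\beta_m/m<\infty$.*
2. *$Y$ is sub-Gaussian and $\gamma_n(q)\log\alpha_n\to0$ for some fixed $q$.*
3. *$Y$ is sub-Gaussian and, for some integers $q_n\ge1$, both $\gamma_n(q_n)\log\alpha_n\to0$ and $q_n\tau_n(\log\alpha_n)^2/\alpha_n\to0$.*
4. *$\beta_m=O(m^{-r})$ with $r>0$, and $\mathbb E|Y|^\kappa<\infty$ for some $\kappa>2+2/r$.*
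5. *The observations are independent and $\mathbb E[Y^2\log(2+|Y|)]<\infty$.*

Case 3 contains Theorem 4.1 of [6]. Indeed, $Y$ is sub-Gaussian in that model. Condition (1.1) forces $q_n\le\alpha_n$ eventually, so that $\gamma_n(q_n)\log\alpha_n\le\beta_{q_n}\log\alpha_n\to0$.

Under algebraic mixing, $\beta_m=O(m^{-r})$, the analysis of [6] allows about $\alpha_n^{r/(1+r)}$ leaves. Case 1 allows any diverging $\tau_n=o(\alpha_n)$, for every $r>0$, and even when $\beta_m=O((\log m)^{-1-\delta})$ with $\delta>0$. Case 2 gives the same conclusion for the long-memory processes of Example 3.4. For independent data in fixed dimension, case 5 removes the logarithmic factors of [10, 19].

## 5. Results on the optimality of the conditions

In this section $\alpha_n=n$ and sampling is without replacement. Call $(\tau_n)$ *admissible* for a class of processes if (4.1) holds for every process of the class that satisfies **H2** and has a bounded response.

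**Theorem 5.1.** *Fix $p$, $m_{try}$ and $(M_n)$.*

1. *For i.i.d. processes, for β-mixing processes, and for processes satisfying **H1a**, the sequence $(\tau_n)$ is admissible if and only if $\tau_n\to\infty$ and $\tau_n/n\to0$.*
2. *For strongly mixing processes, it is admissible if and only if $\tau_n\to\infty$ and $\limsup\log\tau_n/\log n<1$.*
3. *For ergodic processes, no sequence is admissible. Moreover, for $p=1$ and any $\tau_n\to\infty$, (4.1) fails for some ergodic process with uniform covariate, $f=0$, and i.i.d. Gaussian errors independent of the covariates.*

The series in case 1 of Theorem 4.2 is also close to optimal.

**Proposition 5.2.** *Let $p=1$ and $\tau_n\to\infty$. There is a process satisfying **H2**, with $Y$ sub-Gaussian and $\beta_m=O(1/\log m)$, for which (4.1) fails.*

## 6. Conclusion

Under β-mixing at any rate, and more generally under **H1a**, consistency in probability allows as many leaves as under independence. The same is true in $L^2$ for bounded responses. The need for shallower trees suggested in [6] does appear on the class of all strongly mixing processes, where it costs an arbitrarily small power of $n$.

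We have kept the additive model and the fixed dimension of [6], and we give no convergence rates. The necessity statements concern $\alpha_n=n$. They do not rule out that averaging over small subsamples makes deeper trees consistent.

## Appendix A. Proofs

Put $d=p+1$. Let $P_n$ be the empirical measure of $W_1,\dots,W_n$, and $P_n^*$ that of the $\alpha_n$ sampled points. The letter $C$ denotes constants that do not depend on $n$, $q$ or $\lambda$. The probability space is taken complete, so the suprema below, which run over finitely many real parameters, are measurable.

### A.1 Proofs for Section 3

*Proof of Proposition 3.3.* Convexity gives $\gamma_n(q)\le\mathbb E\|Q_{0,q}-P\|\le\beta_q$. Let $h_t(w)$ be the $P$-density of the absolutely continuous part of $Q_{t,q}$. We choose it as a fixed jointly measurable function of $w$ and $(W_s)_{s\le t-q}$. With $\bar h_n=n^{-1}\sum_{t=1}^nh_t$,
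$$\gamma_n(q)=\mathbb E\int(1-\bar h_n)_+\,dP\ \ge\ \int(1-\mathbb Eh_0)\,dP=\zeta_q .$$
Since $\mathbb EQ_{0,q}=P$, we have $\mathbb Eh_0\le1$ $P$-almost everywhere. Under ergodicity, Birkhoff's theorem gives $\bar h_n(w)\to\mathbb Eh_0(w)$ almost surely, for $P$-almost every $w$. Fubini's theorem and dominated convergence yield $\gamma_n(q)\to\zeta_q$.

Finally, suppose that $Q_{0,q}$ has a density $k$ with respect to a fixed σ-finite measure. Then $P$ has density $\mathbb Ek$. Almost surely, $k$ vanishes almost everywhere on $\{\mathbb Ek=0\}$, so $Q_{0,q}\ll P$. □

*Proof for Example 3.4.* A Gaussian process whose covariances tend to zero is ergodic, and so is its product with an i.i.d. sequence. Write $Z_t=\hat Z_t+N_t$, where $\hat Z_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Let $\phi$ be the density of $N_t$ and put $h_t(z)=\phi(z-\hat Z_t)$. The errors do not affect total variation distances, so
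$$\gamma_n(1)\le\int\operatorname{Var}(\bar h_n(z))^{1/2}dz.$$

The maximal correlation of jointly Gaussian vectors is their largest canonical correlation [11]. Therefore
$$|\operatorname{Cov}(h_0(z),h_k(z))|\le C\|\operatorname{Cov}(\hat Z_0,\hat Z_k)\|\,\mathbb Eh_0(z)^2.$$
Here $\mathbb Eh_0(z)^2\le\|\phi\|_\infty\mathbb Eh_0(z)$, a multiple of a Gaussian density, whose square root is integrable. For $k\ge1$,
$$\operatorname{Cov}(\hat Z_0,\hat Z_k)=\operatorname{Cov}(Z_0,Z_k)-\operatorname{Cov}(N_{-k},Z_0).$$
The last term is square summable by Bessel's inequality. So the Cesàro means of $\|\operatorname{Cov}(\hat Z_0,\hat Z_k)\|$ decay polynomially, and so does $\gamma_n(1)$. □

### A.2 Proof of Theorem 4.1

A *cut* of $\mathbb R^d$ separates $\{w^{(j)}\in J\}$ from its complement. Here $J$ is a lower half-line, open or closed, possibly $\emptyset$ or $\mathbb R$. A *tree partition with $s$ leaves* is obtained from $\mathbb R^d$ by cutting a cell $s-1$ times. Its leaves are *boxes*, that is, products of intervals, possibly empty. Let $\mathcal U_s$ be the class of sets that are unions of leaves of such a partition. Clearly $\mathcal U_s\subset\mathcal U_{s+1}$.

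The first lemma removes the logarithms, because its entropy bound is linear in $s$ and free of $n$.

**Lemma A.1.** *(i) Let $Q$ be a probability measure, $s\ge1$ and $\varepsilon\in(0,1]$. There is a family $\mathcal V(Q,s,\varepsilon)$ of at most $(44d/\varepsilon)^s$ Borel sets such that every $U\in\mathcal U_s$ contains a member $V$ with $Q(U\setminus V)\le\varepsilon$.*

*(ii) Every box belongs to $\mathcal U_{3d}$. A union of $s\ge1$ leaves of a tree partition of any size belongs to $\mathcal U_{3ds}$.*

*Proof.* (i) Put $\delta=\varepsilon/s$. Going down the tree, we attach to each cell $A$ a subset $A'$ and an integer $b\ge0$ with $Q(A')<(b+1)\delta$. The root receives $\mathbb R^d$ and $b_0=\lfloor1/\delta\rfloor$.

Suppose that $A$ is cut by $(j,J)$. Put $F(J')=Q(A'\cap\{w^{(j)}\in J'\})$ and $k=\lfloor F(J)/\delta\rfloor\le b$. Let $J_-$ and $J_+$ be the intersection and the union of all lower half-lines $J'$ with $\lfloor F(J')/\delta\rfloor=k$. Then $J_-\subset J\subset J_+$, and monotone convergence gives
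$$k\delta\le F(J_-)<(k+1)\delta,\qquad k\delta\le F(J_+)\le(k+1)\delta.$$
Give the left child the set $A'\cap\{w^{(j)}\in J_-\}$ and the integer $k$. Give the right child the set $A'\cap\{w^{(j)}\notin J_+\}$ and the integer $b-k$. The required inequalities persist, and the mass discarded is at most $\delta$.

Let $V$ be the union of the sets $A'$ over the leaves that form $U$. Then $V\subset U$ and $Q(U\setminus V)\le s\delta=\varepsilon$. The set $V$ is determined by the shape of the tree, the coordinates cut, the selected leaves and the integers. The integers are determined by those of the leaves, which sum to $b_0\le s/\varepsilon$. The number of possible sets is therefore at most
$$4^sd^s2^s\binom{b_0+s}{s}\le(16ed/\varepsilon)^s .$$

(ii) A box can be carved out by $2d$ cuts. Any two or more leaves are divided into two non-empty groups by the cut at their last common ancestor, and this cut crosses none of them. By induction, $s-1$ cuts place the $s$ given leaves in distinct cells. Carving each one out of its cell gives a tree with at most $(2d+1)s$ leaves. □

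The next lemma is the argument of Klusowski and Tian [10]. It uses no independence between observations.

**Lemma A.2.** *Under **H2**, if $\tau_n\to\infty$, then $\limsup_n\mathbb E\int(y-T_n(x))^2dP_n^*\le\mathbb E(Y-f(X))^2$.*

*Proof.* Fix a finite sum $g=c+\sum_lb_l\mathbf 1\{x^{(j_l)}<z_l\}$ and a number $B>\sum_l|b_l|$. Write $m_A$ for the average over the sampled points of a cell $A$, and $\mathcal L_A^*$ for the maximum of $\mathcal L_A$ over all coordinates and cuts. We have
$$m_A\big[(y-\bar Y_A)\mathbf 1\{x^{(j)}<z\}\big]^2=\varpi(1-\varpi)\mathcal L_A(j,z)\le\mathcal L_A^*/4.$$
Hence
$$r_A:=m_A[(y-\bar Y_A)^2]-m_A[(y-g)^2]\le2m_A[(y-\bar Y_A)g]\le B\sqrt{\mathcal L_A^*}.$$

The first $K=\lfloor\log_2\tau_n\rfloor$ levels are not interrupted by the bound on the number of leaves. Let $E_k=\mathbb E\sum_AP_n^*(A\times\mathbb R)r_A$, where the sum runs over the cells after $k$ levels. In each cell with $\mathcal L_A^*>0$, a best coordinate is drawn with conditional probability at least $1/p$. By Jensen's inequality,
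$$E_k-E_{k+1}\ge\frac{(E_k)_+^2}{pB^2},\qquad k<K.$$
If $E_K>0$, this gives $1/E_{k+1}-1/E_k\ge1/(pB^2)$ for all $k<K$. Thus $E_K\le pB^2/K$ in every case.

Further cuts do not increase the training error. By stationarity, $\mathbb E\int(y-g)^2dP_n^*=\mathbb E(Y-g(X))^2$. Under **H2**, $f(X)$ is an $L^2$ limit of such variables $g(X)$, and the lemma follows. □

**Lemma A.3.** *Let $V$ be a fixed Borel set. Conditionally on the process,*
$$\mathbb E_\Theta e^{u(P_n-P_n^*)(V)}\le e^{u^2/(8\alpha_n)}\quad(u\ge0),\qquad\mathbb E_\Theta e^{u(P_n(V)/2-P_n^*(V))}\le1\quad(0\le u\le\alpha_n). \tag{A.1}$$
*Moreover,*
$$\mathbb Ee^{u(\bar Q_{n,q}-P_n^*)(V)}\le e^{qu^2/(2\alpha_n)}\quad(u\ge0,\ q\le n),\qquad\mathbb Ee^{(\alpha_n/q)(\bar Q_{n,q}(V)/4-P_n^*(V))}\le1\quad(q\ge1). \tag{A.2}$$

*Proof.* A Bernoulli variable $\xi$ with mean $a$ satisfies $\mathbb Ee^{\theta(a-\xi)}\le e^{\theta^2/8}$. For $0\le\theta\le1$ it also satisfies $\mathbb Ee^{\theta(a/2-\xi)}\le1$, because $1-e^{-\theta}\ge\theta/2$. This gives (A.1) for sampling with replacement. Sampling without replacement does not increase the expectation of a continuous convex function of the sum [9, Theorem 4].

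Now split $\{1,\dots,n\}$ into its $q$ residue classes modulo $q$. Within a class, apply the two Bernoulli inequalities successively, conditionally on $\mathcal F_{t-q}$, with $\theta=uq/n$. Then average over the classes, using the convexity of the exponential. When $q\le n$, each class has at most $2n/q$ elements. We obtain
$$\mathbb Ee^{u(\bar Q_{n,q}-P_n)(V)}\le e^{qu^2/(4n)}\quad(q\le n),\qquad\mathbb Ee^{u(\bar Q_{n,q}(V)/2-P_n(V))}\le1\quad(0\le u\le n/q).$$
The first bound and (A.1) give the first part of (A.2). For the second part, use (A.1) with $u=\alpha_n/q$, and then the last bound with $u=\alpha_n/(2q)$. □

We next control large predictions. Let $U_\lambda=\{(x,y):|T_n(x)|>\lambda\}$, and let $s_\lambda$ be the number of leaves forming this set. Put
$$\psi(\lambda)=\min\Big\{1,\frac2\lambda\mathbb E\big[|Y|\mathbf 1_{|Y|>\lambda/2}\big]\Big\},\qquad H(u)=u\log(e/u),\qquad H_n(\lambda)=H\big(\min\{\psi(\lambda),\tau_n/\alpha_n\}\big).$$
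The function $H$ is increasing and concave on $[0,1]$, with $H(0)=0$. Each leaf in $U_\lambda$ contains a sampled point, and its sample mean of $|y|\mathbf 1_{|y|>\lambda/2}$ is at least $\lambda/2$. Therefore
$$\mathbb EP_n^*(U_\lambda)\le\psi(\lambda),\qquad\mathbb Es_\lambda\le\min\{\alpha_n\psi(\lambda),\tau_n\}. \tag{A.3}$$

**Lemma A.4.** *Let $\tilde P_q=P\wedge\bar Q_{n,q}$ be the largest measure below both $P$ and $\bar Q_{n,q}$. For all $q\ge1$ and $\lambda>0$,*
$$\mathbb E\tilde P_q(U_\lambda)\le4\psi(\lambda)+CqH_n(\lambda),\qquad\mathbb EP_n(U_\lambda)\le4\psi(\lambda)+CH_n(\lambda).$$

*Proof.* Write $\alpha=\alpha_n$. For $1\le s\le\alpha$, let $\mathcal V_s=\mathcal V(P,3ds,s/\alpha)$ and $\ell_s=s+\log|\mathcal V_s|\le C\alpha H(s/\alpha)$. Put
$$Z=\max_{s\le\alpha}\max_{V\in\mathcal V_s}\Big\{\frac\alpha q\Big(\frac{\bar Q_{n,q}(V)}4-P_n^*(V)\Big)-\ell_s\Big\}.$$
By (A.2), $\mathbb Ee^Z\le\sum_{s\ge1}e^{-s}\le1$.

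If $s_\lambda=0$, then $U_\lambda$ is empty. If $s_\lambda=s\ge1$, Lemma A.1 provides $V\in\mathcal V_s$ inside $U_\lambda$ such that
$$\tilde P_q(U_\lambda)\le\frac s\alpha+\bar Q_{n,q}(V)\le\frac s\alpha+4P_n^*(U_\lambda)+\frac{4q}\alpha(\ell_s+Z_+).$$
With $a=\mathbb P(s_\lambda\ge1)\le\mathbb Es_\lambda$, we have
$$\mathbb E[Z_+\mathbf 1_{s_\lambda\ge1}]\le\int_0^\infty\min(a,e^{-z})\,dz=H(a)\le\alpha H(\mathbb Es_\lambda/\alpha).$$
Jensen's inequality now gives
$$\mathbb E\tilde P_q(U_\lambda)\le4\mathbb EP_n^*(U_\lambda)+CqH(\mathbb Es_\lambda/\alpha),$$
and (A.3) proves the first claim.

For the second claim, repeat the argument conditionally on the process. Take $q=1$, replace both $P$ and $\bar Q_{n,q}$ by $P_n$, and use (A.1) in place of (A.2). Then take expectations, using Jensen's inequality and (A.3). □

*Proof of Theorem 4.1.*

**Step 1: a uniform law.** Let $\Delta_n=\sup_{U\in\mathcal U_{3\tau_n}}(P-P_n^*)(U)\ge0$. We show that $\mathbb E\Delta_n\to0$. Fix $\varepsilon\in(0,1)$.

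Under **H1a**, approximate $U$ from inside by $V\in\mathcal V(P,3\tau_n,\varepsilon)$. Then
$$(P-P_n^*)(U)\le\varepsilon+\|P-\bar Q_{n,q}\|+(\bar Q_{n,q}-P_n^*)(V).$$
By (A.2) and the maximal inequality for sub-Gaussian variables,
$$\mathbb E\Delta_n\le\varepsilon+\gamma_n(q)+\sqrt{6q\tau_n\log(44d/\varepsilon)/\alpha_n}.$$
So $\limsup\mathbb E\Delta_n\le\varepsilon+\zeta_q$ by Proposition 3.3, and this can be made arbitrarily small.

Under **H1b**, the same argument with $\mathcal V(P_n,3\tau_n,\varepsilon)$ and (A.1) gives $\mathbb E\sup_U(P_n-P_n^*)(U)\to0$. Next apply Proposition B.1 with exponent $\eta/4$, and sum over the leaves of $U$. On the event $\Omega_n$,
$$\sup_{U\in\mathcal U_{3\tau_n}}(P-P_n)(U)\le P(G_n^c)+\varepsilon+3\tau_nn^{-1+\eta/4}=\varepsilon+o(1).$$
Since $\mathbb P(\Omega_n)\to1$, we again get $\mathbb E\Delta_n\to0$.

**Step 2: truncated trees.** Let $[u]_L$ be the projection of $u$ onto $[-L,L]$, and put $\ell(x,y)=([y]_L-[T_n(x)]_L)^2$. Then $\ell\le4L^2$ and $\ell\le(y-T_n(x))^2$. Each level set $\{\ell>v\}$ belongs to $\mathcal U_{3\tau_n}$, since it requires only two cuts along $y$ in each leaf. Integrating over $v$ gives
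$$\int\ell\,dP\le\int\ell\,dP_n^*+4L^2\Delta_n.$$
By Step 1 and Lemma A.2,
$$\limsup_n\|Y-[T_n(X)]_L\|_2\le\|Y-[Y]_L\|_2+\|Y-f(X)\|_2.$$
The variable $Y-f(X)$ is orthogonal to $[T_n(X)]_L-f(X)$. Hence
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\big([T_n(X)]_L-f(X)\big)^2=0. \tag{A.4}$$
If $Y$ is bounded, the truncation has no effect for large $L$. Then (4.1) follows by Jensen's inequality over the trees.

**Step 3: removing the truncation.** Let $\tilde P\le P$ be a random measure that depends only on the process. Average the inequality $|T_n-f|\le|[T_n]_L-f|+(|T_n|-L)_+$ over the trees. This gives
$$\mathbb E\min\{1,|\hat f_n(X)-f(X)|\}\le\mathbb E\big|[T_n(X)]_L-f(X)\big|+\mathbb E[1-\tilde P(\mathbb R^d)]+\int_L^\infty\mathbb E\tilde P(U_\lambda)\,d\lambda .$$
The first term is handled by (A.4). Since $\psi(\lambda)\le4\mathbb EY^2/\lambda^2$, both $\psi$ and $H\circ\psi$ are integrable.

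Under **H1a**, take $\tilde P=\tilde P_q$. The second term equals $\gamma_n(q)$. By Lemma A.4, the third tends to zero as $L\to\infty$, uniformly in $n$. So the upper limit of the left side is at most $\zeta_q$ for every $q$, and is therefore zero.

Under **H1b**, take $\tilde P=\mathbf 1_{\Omega_n}P(\cdot\cap G_n)$, from Proposition B.1 with $\varepsilon=1/2$ and exponent $\eta/4$. The second term tends to zero. Summing over leaves and using (A.3), we have for large $n$
$$\mathbb E\tilde P(U_\lambda)\le2\mathbb EP_n(U_\lambda)+2n^{\eta/4}\min\{\psi(\lambda),n^{-\eta}\}.$$
The first summand is handled by Lemma A.4 as before. The integral of the second over $\lambda>0$ is $O(n^{-\eta/4})$. □

### A.3 Proof of Theorem 4.2

By (A.4) and Jensen's inequality, it suffices to prove
$$\lim_{L\to\infty}\limsup_{n\to\infty}\int_L^\infty\lambda\,\mathbb P(|T_n(X)|>\lambda)\,d\lambda=0 .$$
For all $q$ and $\lambda$, Lemma A.4 gives
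$$\mathbb P(|T_n(X)|>\lambda)\le\gamma_n(q)+4\psi(\lambda)+CqH_n(\lambda). \tag{A.5}$$
We may choose $q$ as a function of $\lambda$. Recall that $\gamma_n(q)\le\beta_q$ and $H_n\le H\circ\psi$. If $Y$ is sub-Gaussian, then $\psi(\lambda)\le H(\psi(\lambda))\le Ce^{-2c'\lambda^2}$ for some $c'>0$.

*Case 1.* Take $q=\lceil e^{c'\lambda^2}\rceil$. Then (A.5) is at most $\beta_q+Ce^{-c'\lambda^2}$, which does not depend on $n$. The substitution $u=e^{c'\lambda^2}$ shows that this is integrable against $\lambda\,d\lambda$ when $\sum\beta_m/m<\infty$.

*Cases 2 and 3.* A prediction is a mean of sampled responses, so $\mathbb P(|T_n(X)|>\lambda)\le\alpha_n\mathbb P(|Y|>\lambda)$. The range $\lambda^2>(2/c)\log\alpha_n$ thus contributes $o(1)$. On the remaining range use (A.5), where the term $\gamma_n$ contributes $o(1)$ by assumption. In case 2, the other terms are at most $Cqe^{-2c'\lambda^2}$ with $q$ fixed. In case 3, we use $H_n\le(\tau_n/\alpha_n)\log(e\alpha_n)$, so that the last term contributes $o(1)$, while $\lambda\psi(\lambda)$ is integrable.

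*Case 4.* Here $\psi(\lambda)=O(\lambda^{-\kappa})$. With $q=\lceil\lambda^{\kappa/(1+r)}\rceil$, the bound (A.5) is $O(\lambda^{-\kappa r/(1+r)}\log\lambda)$, and $\kappa r/(1+r)>2$.

*Case 5.* Take $q=1$, so that $\gamma_n(1)=0$. For $\lambda\ge1$ we have $H(\psi(\lambda))\le\psi(\lambda)\log(e\lambda^4)+H(\lambda^{-4})$. By Fubini's theorem,
$$\int_1^\infty\lambda\psi(\lambda)\log(e\lambda^4)\,d\lambda\le C\,\mathbb E[Y^2\log(2+|Y|)]<\infty.\qquad\square$$

### A.4 Proofs for Section 5

The sufficiency statements follow from Theorem 4.1. For the counterexamples we may take $p=1$, since adding constant coordinates does not change the tree. The forest is then a single tree, and its leaves are unions of Voronoi cells of the covariate values. If the sample has at most $\tau_n$ distinct covariate values, each leaf contains exactly one of them.

*Proof of Theorem 5.1, part 1.* Take i.i.d. data with $Y=X$ uniform on $[0,1]$. A step function with at most $\tau_n$ steps has risk at least $1/(12\tau_n^2)$. So $\tau_n\to\infty$ is necessary, in all three parts.

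Suppose now that $\tau_n\ge cn$ along a subsequence, with $0<c\le1$. Take i.i.d. data with $X$ uniform and $Y$ independent of $X$, centred, with values in $\{-1,\sqrt2\}$. Then $f=0$. At least $cn/2$ leaves contain at most $2/c$ points. Since $\sqrt2$ is irrational, $|T_n|\ge b$ on these leaves for some $b=b(c)>0$.

Put $\delta=c/16$. The Voronoi cell of $X_i$ in $[0,1]$ has length at least $\delta/n$, unless another point lies within $2\delta/n$ of $X_i$. The expected number of exceptions is at most $4\delta n$. So the risk is at least $b^2\delta(c/2-4\delta)>0$. □

*Proof of Theorem 5.1, part 2.* Suppose that $\tau_{n_k}=n_k^{1-\eta_k}$ with $n_k\to\infty$ and $\eta_k\to0$. We use a Poisson system of null recurrent renewal processes, a classical source of long memory (see [17]).

**Construction.** Put
$$\kappa_m=\min\Big\{\tfrac12,\ \sup_{k:n_k\ge m}\eta_k+(\log(m+1))^{-1/2}\Big\},\qquad G(i)=\prod_{m=1}^i\Big(1-\frac{\kappa_m}m\Big).$$
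Then $\kappa_m\downarrow0$ and $c(i+1)^{-1/2}\le G(i)\le(i+1)^{-\kappa_i}\to0$. So $\mathbb P(R>i)=G(i)$ defines a finite, aperiodic integer variable $R\ge1$ with infinite mean. By the renewal theorem, the probability $u(t)$ that a renewal sequence with gaps $R$ started at $0$ visits $t$ tends to zero.

Let $\nu$ be the stationary renewal measure on subsets $\omega$ of $\mathbb Z$. For $i,j\ge0$, it gives mass $\mathbb P(R=i+j+1)$ to the event that $-i$ and $1+j$ are consecutive points. The other gaps are independent copies of $R$. This measure is σ-finite and shift invariant. Write $-I$ for the last point of $\omega$ in $(-\infty,0]$, and $q+J_q$ for its first point in $[q,\infty)$. Then $\nu(I=i)=\nu(J_q=i)=G(i)$.

Take a Poisson process of sets with intensity $\nu$. Give each set an independent mark, uniform on $[0,1)\times\{-1,1\}$. Among the sets containing $t$, let $W_t$ be the mark with the smallest first coordinate. If no set contains $t$, which has probability $1/e$, put $W_t=(1,1)$. This process is stationary, and $f=0$ on $[0,1)$.

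**Inconsistency.** The expected number of sets meeting $\{1,\dots,n\}$ is $\sum_{i<n}G(i)\le2n^{1-\kappa_n}$, which is $o(\tau_n)$ along $(n_k)$. So, with probability tending to one, each leaf holds a single covariate value, and $|T_n|\equiv1$. The risk along $(n_k)$ is therefore at least $1-1/e-o(1)$.

**Strong mixing.** Work in $L^2$ of the marked intensity. Let $\mathcal H_-$ be the subspace of functions of the mark and $\omega\cap(-\infty,0]$. Let $\mathcal H_q$ be the subspace of functions of the mark and $\omega\cap[q,\infty)$. Take unit vectors $\varphi\in\mathcal H_-$ and $\chi\in\mathcal H_q$, and put $x_i=\|\varphi\mathbf 1_{I=i}\|$, $y_j=\|\chi\mathbf 1_{J_q=j}\|$. The renewal property and the Cauchy–Schwarz inequality give
$$\int_{\{I=i,J_q=j\}}|\varphi\chi|\le\frac{\nu(I=i,J_q=j)}{\sqrt{G(i)G(j)}}\,x_iy_j .$$
For $q=1$ the fraction is at most $\kappa_{i+j+1}/(i+j+1)$. Recall Hilbert's inequality, $\sum_{i,j}x_iy_j/(i+j+1)\le\pi\|x\|\|y\|$.

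Fix $K\ge1$. Since $\mathcal H_q\subset\mathcal H_1$, the case $q=1$ shows that the integral of $|\varphi\chi|$ over $\{I\ge K\}$ is at most $\pi\kappa_K$, for every $q$. After a shift by $q-1$, the same bound holds over $\{J_q\ge K\}$. On the remaining set we use $\nu(I=i,J_q=j)\le u(q+i+j)$. Thus
$$\rho_q:=\sup_{\varphi,\chi}|\langle\varphi,\chi\rangle|\le2\pi\kappa_K+G(K)^{-1}\sum_{i,j<K}u(q+i+j).$$
Letting $q\to\infty$ and then $K\to\infty$ gives $\rho_q\to0$.

Square integrable functionals of a Poisson process with σ-finite intensity satisfy
$$\operatorname{Cov}(F,F')=\sum_{k\ge1}\frac1{k!}\langle\mathbb ED^kF,\mathbb ED^kF'\rangle,$$
where $D^k$ is the $k$-fold add-one-point difference operator [12, Theorem 1.1]. If $F$ depends only on $(W_t)_{t\le0}$, then $\mathbb ED^kF\in\mathcal H_-^{\otimes k}$. If $F'$ depends only on $(W_t)_{t\ge q}$, then $\mathbb ED^kF'\in\mathcal H_q^{\otimes k}$. The product of the orthogonal projections onto these two spaces has norm $\rho_q^k\le\rho_q$. Hence $|\operatorname{Cov}(F,F')|\le\rho_q(\operatorname{Var}F\operatorname{Var}F')^{1/2}$, and $\mathfrak a_q\le\rho_q\to0$. □

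*Proof of Theorem 5.1, part 3.* We may assume $\tau_n\to\infty$. Choose $k_1=0$ and $k_{j+1}\ge k_j+3$ such that $\tau_{n_j}\ge2^{j+1}$, where $n_j=2^{k_{j+1}-1}$.

Let $\omega$ be a uniform dyadic integer with digits $\omega_0,\omega_1,\dots$. Call a position *free* if it is not one of the $k_j$. Let $e_j(\omega)$ be the indicator that all free digits at positions below $k_j-1$ vanish. With $\oplus$ denoting addition modulo 2, set
$$x(\omega)=\sum_{j\ge1}2^{-j}\big(\omega_{k_j}\oplus e_j(\omega)\big),\qquad X_t=x(\omega+t),\qquad Y_t=\epsilon_t.$$
The errors are i.i.d. and independent of $\omega$, with any centred law of variance $\sigma^2>0$, bounded or Gaussian. The $e_j$ depend only on free digits, so $X_t$ is uniform. The map $\omega\mapsto\omega+1$ is ergodic, and so is its product with an i.i.d. sequence.

Work on the event $\omega_{k_{j+1}-1}=0$, which has probability $1/2$, and let $t$ run over $1,\dots,n_j$. The digits of $\omega+t$ at positions $k_{j+1}$ and above stay constant. Those below $k_{j+1}-1$ take every pattern once.

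For each pattern of the free digits below $k_{j+1}-1$, the covariate visits each dyadic interval of length $2^{-j}$ once. For every non-zero pattern, $e_i=0$ for all $i>j$. So all these patterns produce the same $2^j$ equally spaced values. The zero pattern flips binary digit $j+1$. It therefore puts exactly one observation between any two consecutive values of that grid.

The sample thus has $2^{j+1}\le\tau_{n_j}$ distinct values. The Voronoi cells of the zero-pattern observations have total length at least $(2^j-1)2^{-j-1}\ge1/4$. On each of them the prediction is a single error. The risk is therefore at least $\sigma^2/8$. □

*Proof of Proposition 5.2.* Choose $L_1\ge4$ and $L_{k+1}\ge3L_k$ such that $\tau_{n_k}\ge2k$, where $n_k=\lceil e^{2L_k}\rceil$. Take the following independent processes.

- $(V_t)$ is i.i.d., equal to $k\ge1$ with probability $e^{-L_k}$, and to $0$ otherwise.
- For each $k\ge1$, $(Z_t^k)$ is a stationary chain with marginal law Bernoulli$(1/L_k)$. At each step it is redrawn from this law with probability $1/n_k$, and otherwise stays put.

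Put $X_t=3k+1$ if $k$ is the smallest index with $Z_t^k=1$, and $X_t=3V_t$ if there is no such index. Let $Y_t=f(X_t)$, where $f(3k)=\sqrt{L_k}$ for $k\ge1$ and $f=0$ elsewhere. Then $\mathbb Ee^{Y^2/2}<\infty$. The β-coefficients are subadditive over independent processes [1], so
$$\beta_m\le\sum_k\frac2{L_k}e^{-m/n_k}=O(1/\log m),$$
as one sees by splitting the sum at $n_k=\sqrt m$.

Consider $n=n_k$. With probability tending to one, $V_t\le k$ and $Z_t^l=0$ for all $t\le n$ and $l\ge k$. Since $\sum_l1/L_l\le1/2$, with probability at least $1/3$ all the chains vanish together at $n/4$ or more times. Given this, $V_t=k$ at one of these times with probability tending to one.

So, with probability at least $1/3-o(1)$, the sample has at most $2k$ distinct values and the largest is $3k$. In that case $T_n(3k+1)=\sqrt{L_k}$, whereas $f(3k+1)=0$. As $\mathbb P(X=3k+1)\ge1/(2L_k)$, the risk is at least $1/6-o(1)$. □

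## Appendix B. Tool to establish consistency in the strongly mixing case

**Proposition B.1.** *Let $(W_t)$ be strongly mixing and let $\varepsilon,\eta\in(0,1)$. There are deterministic Borel sets $G_n$ with $P(G_n)\to1$, and events $\Omega_n\in\sigma(W_1,\dots,W_n)$ with $\mathbb P(\Omega_n)\to1$, such that on $\Omega_n$*
$$(1-\varepsilon)P(A\cap G_n)\le P_n(A)+n^{-1+\eta}\qquad\text{for every box }A.$$

We use the covariance inequality of Dehling and Philipp [5]. Let $v,v'$ take values in the unit ball of a separable Hilbert space, and let $\mathfrak a$ be the strong mixing coefficient between them. Then
$$|\mathbb E\langle v,v'\rangle-\langle\mathbb Ev,\mathbb Ev'\rangle|\le c_0\mathfrak a, \tag{B.1}$$
where $c_0$ is an absolute constant.

**Lemma B.2.** *For a finite Borel partition, put $e_m=\mathbb E\sum_A|P_m(A)-P(A)|$. If $(W_t)$ is strongly mixing and $\eta\in(0,1)$, then $e_m\to0$ uniformly over deterministic partitions with at most $m^{1-\eta}$ cells.*

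*Proof.* Discard the null cells. Let $N$ and $N'$ be the vectors of cell counts in two adjacent blocks of length $r$. Suppose that a map $v$ into $\ell^2$ satisfies $v(0)=0$ and $\|v(x)-v(y)\|^2\le\|x-y\|_1/r$. Deleting the first $q$ observations of the second block and using (B.1), we get
$$\mathbb E\langle v(N),v(N')\rangle\le\|\mathbb Ev(N)\|^2+\theta_r,\qquad\theta_r:=\min_{1\le q\le r}\big(c_0\mathfrak a_q+2\sqrt{q/r}\big)\to0. \tag{B.2}$$
Let $k=\lceil(1-\eta)\log_2m\rceil$ and $u=2^k$, so that there are at most $u$ cells. Let $K_r=\mathbb E\,\mathrm{KL}(P_r\|P)$, where the divergence is computed on the partition.

**Scales below $u$.** Put $c_A=uP(A)$ and
$$g_A(x)=x\log(1+x/c_A),\qquad h_A(x)=\sqrt{c_A+x}-\sqrt{c_A},\qquad\Phi_r=\frac1r\mathbb E\sum_Ag_A(N_A).$$
For $a,b\ge0$ we have $g_A''(a+b)\le2/(c_A+a+b)\le8h_A'(a)h_A'(b)$. Integrating gives
$$g_A(x+y)-g_A(x)-g_A(y)\le8h_A(x)h_A(y).$$
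Apply (B.2) to $v(N)=(h_A(N_A)/\sqrt r)_A$. Since $h_A(x)\le x/(2\sqrt{c_A})$, we have $\|\mathbb Ev(N)\|^2\le r/(4u)$. Hence $\Phi_{2r}\le\Phi_r+r/u+4\theta_r$. Also $\Phi_1\le1$, so
$$K_u\le\Phi_u\le2+4\sum_{i<k}\theta_{2^i}.$$

**Scales above $u$.** For probability vectors $a,b$ with midpoint $c$,
$$\tfrac12\mathrm{KL}(a\|P)+\tfrac12\mathrm{KL}(b\|P)-\mathrm{KL}(c\|P)=\tfrac12\mathrm{KL}(a\|c)+\tfrac12\mathrm{KL}(b\|c)\ge\tfrac12\big(1-\langle\sqrt a,\sqrt b\rangle\big),$$
because $\mathrm{KL}(a\|c)\ge\|\sqrt a-\sqrt c\|^2$. With $v(N)=\sqrt{N/r}$, (B.2) gives
$$K_r-K_{2r}\ge\tfrac12\big(1-\|\mathbb Ev(N)\|^2-\theta_r\big).$$
Next compare $P_r$ with an independent copy, using Jensen's inequality and $\|a-b\|_1\le2\|\sqrt a-\sqrt b\|$. This yields
$$e_r^2\le8\big(1-\|\mathbb Ev(N)\|^2\big)\le16(K_r-K_{2r})+8\theta_r.$$
By convexity and stationarity, $e_{2r}\le e_r$. Let $J=\lfloor(1-\eta/2)\log_2m\rfloor$ and sum over $r=2^k,\dots,2^{J-1}$. We obtain
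$$e_{2^J}^2\le\frac{32+64\sum_{i<J}\theta_{2^i}}{J-k}\longrightarrow0,$$
since the numerator is $o(\log m)$. Finally, cutting the sample into blocks of length $2^J$ gives $e_m\le e_{2^J}+2^{J+1}/m$. □

**Lemma B.3.** *For each $n$, let $(\xi_b)_{b\ge1}$ be a stationary sequence of centred vectors in $[-1,1]^N$, with $N\le n^C$. Suppose that its strong mixing coefficient at lag one, $\mathfrak a^{(n)}$, tends to zero as $n\to\infty$. Put $S_r=r^{-1}\sum_{b\le r}\xi_b$. If $j=j_n\ge c\log n$ with $c>0$, then $\mathbb E\max_iS_{4^j}(i)_+\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$, add a constant coordinate $\xi_b(0)=\varepsilon$, and put $\kappa=(4/\varepsilon)\log(N+n)$. Define
$$F(S)=\log\sum_{i=0}^Ne^{\kappa S(i)},\qquad g_i(S)=e^{\kappa S(i)-F(S)}.$$
Then $0\le F(S_r)\le\kappa+\log(N+1)=O(j)$. Let $S_r'$ be the average of the next $r$ terms. A direct computation gives
$$F(S_{2r})=\tfrac12F(S_r)+\tfrac12F(S_r')+\log\Gamma_r,\qquad\Gamma_r=\sum_{i=0}^N\sqrt{g_i(S_r)g_i(S_r')}\le1.$$

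Let $r\ge2^j$ and $i\ge1$. By (B.1), $\operatorname{Var}S_r(i)\le2^{-j}+c_0\mathfrak a^{(n)}$. On $\{S_r(i)\le\varepsilon/2\}$ we have $g_i(S_r)\le(N+n)^{-2}$. The Cauchy–Schwarz and Chebyshev inequalities then give
$$\sum_{i\ge1}\Big(\mathbb E\sqrt{g_i(S_r)}\Big)^2\le2\max_{i\ge1}\mathbb P\big(S_r(i)>\varepsilon/2\big)+\frac2n\le\frac8{\varepsilon^2}\big(2^{-j}+c_0\mathfrak a^{(n)}\big)+\frac2n.$$
By (B.1), the terms $i\ge1$ of $\Gamma_r$ have total expectation $o(1)$, uniformly in $r\ge2^j$. On the event $B_r=\{\max_{i\ge1}S_r(i)>2\varepsilon\}$, the term $i=0$ is at most $1/n$. So $\mathbb E[\Gamma_r\mathbf 1_{B_r}]\le\delta_n$ for some positive $\delta_n\to0$ that does not depend on $r$.

We have both $\log\Gamma_r\le0$ and $\log\Gamma_r\le\log\delta_n+\Gamma_r/\delta_n$. Therefore
$$\mathbb EF(S_{2r})-\mathbb EF(S_r)\le\mathbb P(B_r)\log\delta_n+1.$$
Sum over the $j$ values $r=2^j,2^{j+1},\dots,2^{2j-1}$. One of them must satisfy $\mathbb P(B_r)=O(1/\log(1/\delta_n))$. For this $r$, convexity and stationarity give
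$$\mathbb E\max_{i\ge1}S_{4^j}(i)_+\le\mathbb E\max_{i\ge1}S_r(i)_+\le2\varepsilon+o(1).\qquad\square$$

*Proof of Proposition B.1.* Take $n$ large and put
$$j=\lfloor(\eta/8)\log_2n\rfloor,\qquad m=\lfloor n/4^j\rfloor-j,\qquad\delta=\tfrac12n^{-1+\eta},\qquad\mathcal V=\mathcal V(P,3d,1/n).$$
Then $4^jm/n\to1$, $1+1/\delta\le m^{1-\eta/2}$ and $|\mathcal V|\le n^C$.

Call a Borel set $B$ *poor* if $P(B)\ge\delta$ and $\mathbb E|P_m(B)-P(B)|>(\varepsilon/3)P(B)$. Start with $G=\mathbb R^d$. As long as $V\cap G$ is poor for some $V\in\mathcal V$, remove it from $G$. The removed sets are disjoint, so there are at most $1/\delta$ of them. Let $G_n$ be what remains. For the partition formed by $G_n$ and the removed sets, Lemma B.2 gives
$$(\varepsilon/3)P(G_n^c)\le e_m\to0.$$

The sample contains $4^j$ blocks of length $m$ separated by gaps of length $j$. Let $P^{(b)}$ be the empirical measure of block $b$. For each set $B=V\cap G_n$ with $V\in\mathcal V$ and $P(B)\ge\delta$, put
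$$y_b(B)=\min\{1,P^{(b)}(B)/P(B)\}.$$
Such a set is not poor, so $\mathbb Ey_b(B)\ge1-\varepsilon/3$. The vectors $\xi_b=\mathbb Ey_b-y_b$ satisfy the assumptions of Lemma B.3, with $\mathfrak a^{(n)}\le\mathfrak a_j$. Hence, on an event $\Omega_n$ of probability tending to one, all these sets satisfy
$$P_n(B)\ge\frac{4^jm}n\Big(1-\frac{2\varepsilon}3\Big)P(B)\ge(1-\varepsilon)P(B).$$

By Lemma A.1, any box $A$ contains some $V\in\mathcal V$ with $P(A\setminus V)\le1/n$. Whether or not $P(V\cap G_n)\ge\delta$, we get on $\Omega_n$
$$(1-\varepsilon)P(A\cap G_n)\le P_n(A)+\delta+1/n\le P_n(A)+n^{-1+\eta}.\qquad\square$$
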